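# Second-order equations and Brownian revelation in deterministic differential games with asymmetric information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic zero-sum differential games in which one player has finitely many private types and the value is taken in mixed strategies. This value solves a first-order Hamilton–Jacobi equation in a dual sense. We show that such games nevertheless encode second-order equations exactly. Given a degenerate parabolic Bellman–Isaacs equation in $\mathbf R^d$, with bounded continuous coefficients, a bounded lower semicontinuous terminal datum and a Hamiltonian in mixed strategies, we construct from its data a game with $\frac{(d+1)(d+4)}2+1$ types. The zero set of its value is the convex hull of a lift of the epigraph of the least viscosity supersolution. For equations with finitely many controls and data that are polynomial on the stereographic sphere, finite control sets suffice. We also show that every diffusion defined by a well-posed martingale problem with bounded continuous coefficients drives the optimal revelation of information in some game. Finally, we give a linear game with five types and finite control sets whose optimal revelation martingale is unique and Brownian.

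**Key words.** zero-sum differential game; asymmetric information; Isaacs' condition; viscosity solution; martingale problem; optimal revelation

## 1. Introduction

Two players steer the ordinary differential equation
$$\dot X_s=f(X_s,u_s,v_s),\qquad s\in[t,\bar T],$$
with controls in compact metric spaces $U$ and $V$. There are $I$ possible costs $g_i(X_{\bar T})$. Player 1 minimises and Player 2 maximises. The rules are the following.

- A type $i$ is drawn from a law $p\in\Delta(I)$ known to both players.
- Only Player 1 is told $i$.
- On each interval of a time partition the players choose their controls simultaneously, possibly at random, knowing the earlier controls.

Player 2 updates his belief about $i$ as he watches Player 1. This belief is a martingale, called the revelation process.

The theory starts with the repeated games of Aumann and Maschler [1] and Mertens and Zamir [15]. Cardaliaguet [5] treated differential games under Isaacs' condition and characterised the value as the dual solution of a first-order equation $\partial_tW+H(X,DW)=0$. In the equivalent formulation of [6], second derivatives appear only to express convexity in $p$. Buckdahn, Quincampoix, Rainer and Xu [4] removed Isaacs' condition. As the mesh of the partition tends to zero, the values converge to the dual solution for
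$$H(X,\xi)=\operatorname{val}_{U\times V}\big[f(X,u,v)\cdot\xi\big],$$
where $\operatorname{val}$ is the value in mixed strategies.

These results leave two questions. How rich is the class of functions obtained in this way? And how is information optimally revealed? For games without dynamics, Cardaliaguet and Rainer [7] wrote the value as a minimum over martingales. Their optimal martingales are purely discontinuous under regularity assumptions, and jumps are regarded as the typical behaviour [11]. Gensbittel and Rainer [11] represented the value of such games by a particular stochastic differential game with unbounded volatility.

The present paper goes in the opposite direction. We start from an equation
$$\partial_sw+\operatorname{val}_{A\times B}\Big[k(s,y,a,b)\cdot Dw+\tfrac12\operatorname{tr}\big(\Gamma(s,y,a,b)D^2w\big)\Big]=0,\qquad w(T,\cdot)=\gamma, \tag{1.1}$$
with $k$ and $\Gamma\ge0$ bounded and continuous, and $\gamma$ lower semicontinuous with values in $[0,1]$. This is the equation of stochastic differential games in mixed strategies [3], and under Isaacs' condition it is that of Fleming and Souganidis [10]. From $k,\Gamma,\gamma$ we construct a deterministic game, initial states $X^t$ and priors $p(y,r)$ such that
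$$W\big(t,X^t,p(y,r)\big)=0\quad\Longleftrightarrow\quad r\ge \underline w(t,y). \tag{1.2}$$
Here $\underline w$ is the least viscosity supersolution of (1.1), which is the unique solution under the usual Lipschitz assumptions. No comparison principle is needed for (1.2). If $A,B$ are finite and the data are polynomial in the sense of Section 4, the game can be chosen with finite control sets and dynamics affine in the state. It is then specified by finitely many real numbers. This version relies on dropping Isaacs' condition, since all its nonlinearity comes from values of matrix games.

The second question has a similar answer. Any well-posed diffusion with bounded continuous coefficients can be imposed on the revelation process: against a myopic Bayesian opponent, every asymptotically optimal sequence of strategies reproduces it. Even in the minimisation problem of [7], with five types, a purely discontinuous optimal martingale need not exist.

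Two earlier lines of work are close in spirit. Kohn and Serfaty [13] obtain second-order equations as limits of deterministic discrete games whose speeds blow up as the time step vanishes. Here the differential game is fixed and has bounded speed. Gaussian laws and Brownian motion also occur in the $n^{-1/2}$ error term of repeated games [16, 9]. In those examples the limit value does not depend on how information is revealed, whereas here Brownian revelation is needed to attain the limit value itself.

Our method is to lift $\mathbf R^d$ onto a manifold on which affine functions suffice as second-order test functions. Player 1 is penalised when the mean of the belief, shifted by the state, leaves this manifold. The state acts as the compensator in a martingale problem. We combine the splitting lemma of [1], the extremal aiming of Krasovskii and Subbotin [14], and the martingale threshold of Bouchard, Elie and Touzi [2]. Fourth moments exclude jumps, as in Wesołowski's characterisation of Brownian motion [19].

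Section 2 describes the games and Section 3 lifts the equation. Section 4 constructs the games we need, and Section 5 gives a strategy for the informed player. The main theorem is proved in Section 6. Section 7 identifies the revelation process, and the last section treats linear dynamics.

## 2. Settings of the game

Let $f:\mathbf R^N\times U\times V\to\mathbf R^N$ be bounded, continuous and Lipschitz in $X$, uniformly in the controls. Let $g_1,\dots,g_I$ be bounded and Lipschitz. Some formulas below define unbounded $f$ and $g_i$. The initial states will range over a fixed compact set and the trajectories will stay bounded, so we tacitly truncate the data outside a large ball. For a continuous function $c$ on $U\times V$ we write
$$\operatorname{val}_{U\times V}c=\min_{\mu\in\mathcal P(U)}\max_{\nu\in\mathcal P(V)}\iint c\,d\mu\,d\nu=\max_{\nu}\min_{\mu}\iint c\,d\mu\,d\nu .$$

Fix a partition $\pi=\{t=t_0<\dots<t_L=\bar T\}$ with mesh $|\pi|$. Stage $l$ is the interval $[t_l,t_{l+1})$, of length $h_l$. At each stage each player receives a private uniform random variable. These variables are independent of one another and of $i$.

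**Definition 2.1.** A *strategy* chooses a measurable control on each stage $l$. The choice is a Borel function of the opponent's control on $[t_0,t_l)$ and of the player's own random variables up to stage $l$.

Player 1 uses a family $\hat\alpha=(\alpha_i)$ of strategies, and Player 2 uses one strategy $\beta$. Set
$$\mathcal J(\hat\alpha,\beta)=\sum_ip_iE\big[g_i(X_{\bar T}^{t,X,\alpha_i,\beta})\big],\qquad W^\pi(t,X,p)=\inf_{\hat\alpha}\sup_\beta\mathcal J(\hat\alpha,\beta).$$
We use the following part of the main theorem of [4].

**Theorem 2.1 ([4]).** *As $|\pi|\to0$, the functions $W^\pi$ and the corresponding lower values converge locally uniformly to a Lipschitz function $W$. Let $\hat p\in\mathbf R^I$ and $\varphi\in C^1$. If*
$$(t,X)\mapsto\min_{p\in\Delta(I)}\{W(t,X,p)-\hat p\cdot p\}-\varphi(t,X)$$
*has a local minimum at a point with $t<\bar T$, then at that point*
$$\partial_t\varphi+H(X,D\varphi)\le0. \tag{2.1}$$

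This is the dual supersolution property, with the sign of the Fenchel conjugate reversed. The case $t=0$ follows from the case $t>0$ by the usual perturbation $\varphi-\eta/t$.

Given $(\hat\alpha,\beta)$, let $\mathcal F_l$ be generated by Player 1's control on $[t_0,t_l)$ and Player 2's random variables before stage $l$. Let $p_l$ be the conditional law of $i$ given $\mathcal F_l$. The *revelation process* is the martingale $p^\pi$ equal to $p_{l+1}$ on stage $l$. A sequence of families $\hat\alpha$ is *asymptotically optimal* if the meshes tend to zero and $\sup_\beta\mathcal J(\hat\alpha,\beta)\to W$.

Suppose that the cost of type $i$ is $\int\ell_i(s,X_s,u_s,v_s)\,ds$, with $\ell_i$ bounded, continuous and uniformly Lipschitz in $(s,X)$. Put $H_0(s,X,p)=\operatorname{val}\sum_ip_i\ell_i(s,X,\cdot,\cdot)$. A *myopic reply* to $\hat\alpha$ draws, at stage $l$, a constant control from a law optimal for $H_0(t_l,X_{t_l},p_l)$. It is defined by induction on $l$. Here and below, optimisers are chosen in a Borel way by the measurable selection theorem. The next estimate goes back to [1].

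**Lemma 2.1.** *If $\beta$ is a myopic reply to $\hat\alpha$, then*
$$\mathcal J(\hat\alpha,\beta)\ge E\int_t^{\bar T}H_0(s,X_s,p^\pi_s)\,ds-C|\pi|^{1/2}.$$

**Proof.** Conditioning on $\mathcal F_{l+1}$, the expected cost of stage $l$ is $E\int_{t_l}^{t_{l+1}}\sum_ip_{l+1,i}\,\ell_i\,ds$. Replacing $(s,X_s,p_{l+1})$ by $(t_l,X_{t_l},p_l)$ changes it by at most $Ch_l(h_l+E|p_{l+1}-p_l|)$. The two controls of stage $l$ are independent given $\mathcal F_l$, so the new expression is at least $h_lE\,H_0(t_l,X_{t_l},p_l)$. Undoing the replacement inside $H_0$ gives an error of the same size. Since $\sum_lE|p_{l+1}-p_l|^2\le1$, the Cauchy–Schwarz inequality concludes the proof. $\Box$

## 3. The equation and its lift

Let $A,B$ be compact metric spaces. Let $k$ and $\Gamma$ be bounded and continuous on $[0,T]\times\mathbf R^d\times A\times B$, with values in $\mathbf R^d$ and in the nonnegative symmetric matrices. Let $\gamma:\mathbf R^d\to[0,1]$ be lower semicontinuous. Write
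$$L^{a,b}\varphi=k\cdot D\varphi+\tfrac12\operatorname{tr}(\Gamma D^2\varphi).$$

**Definition 3.1.** A *supersolution* of (1.1) is a lower semicontinuous function $w:[0,T]\times\mathbf R^d\to[0,1]$ such that $w(T,\cdot)\ge\gamma$ and
$$\partial_s\varphi+\operatorname{val}_{A\times B}L^{a,b}\varphi\le0$$
at every local minimum of $w-\varphi$ in $[0,T)\times\mathbf R^d$, for every $\varphi\in C^2$.

The constant $1$ is a supersolution.

**Remark 3.1.** Suppose that $\Gamma=\sigma\sigma^\top$, that $k,\sigma$ are uniformly continuous and uniformly Lipschitz in $y$, and that $\gamma$ is Lipschitz. Then (1.1) has a unique bounded continuous viscosity solution, which is the value in mixed strategies of the associated stochastic differential game [3]. By the comparison principle [8] it is the least supersolution.

We identify $\mathbf R^d\cup\{\infty\}$ with the unit sphere $\mathbb S\subset\mathbf R^{d+1}$ through
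$$\omega(y)=\frac{(2y,\;|y|^2-1)}{|y|^2+1}.$$
For $j,j'\le d$ we have
$$\partial_j\omega_{j'}=(1-\omega_{d+1})\mathbf 1_{j=j'}-\omega_j\omega_{j'},\qquad \partial_j\omega_{d+1}=(1-\omega_{d+1})\omega_j .$$
So the derivatives of $\omega$ are polynomials in $\omega$ that vanish at $\infty$. For $\varphi$ smooth on $\mathbb S$, the function $L^{a,b}\varphi$ therefore extends continuously by $0$ at $\infty$.

Let $\mathcal Q$ be the space of restrictions to $\mathbb S$ of polynomials of degree at most two in $\omega$. Define
$$\Phi(y)=\Big(\omega(y),\ \omega(y)\otimes\omega(y)-\frac{\mathrm{Id}}{d+1}\Big)\in\mathbf R^n,\qquad n=\frac{(d+1)(d+4)}2-1,$$
where $\mathbf R^n$ stands for the product of $\mathbf R^{d+1}$ and the symmetric traceless matrices. The elements of $\mathcal Q$ are exactly the affine functions of $\Phi$. With $\delta(y,y')=|\omega(y)-\omega(y')|$ we have $\delta(y,\cdot)^2=2-2\,\omega(y)\cdot\omega$. Hence
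$$\delta(y,\cdot)^2\in\mathcal Q,\qquad\delta(y,\cdot)^4\in\mathcal Q. \tag{3.1}$$
Integrating the first of these functions shows that, for $\chi\in\mathcal P(\mathbb S)$,
$$\int\Phi\,d\chi=\Phi(y)\quad\Longrightarrow\quad\chi\text{ is the Dirac mass at }y. \tag{3.2}$$

We extend $\gamma$ and all supersolutions by $0$ at $y=\infty$, which preserves lower semicontinuity. Put $\Psi(y,r)=(\Phi(y),r)\in\mathbf R^{n+1}$ and $G=\{(y,r):\gamma(y)\le r\le1\}$. Introduce the compact sets
$$\Sigma_0=[0,T]\times\Psi(\mathbb S\times[0,1]),\qquad\Sigma_1=[T,T+1]\times\Psi(G),\qquad\Sigma=\Sigma_0\cup\Sigma_1 .$$
For $m=\Psi(y,r)$ and $\xi=(\xi',\xi_0)\in\mathbf R^n\times\mathbf R$, set
$$F_0(s,m,\xi)=\operatorname{val}_{A\times B}\big[\xi'\cdot L^{a,b}\Phi(s,y)\big],\qquad F_1=0 .$$

Our games have horizon $\bar T=T+1$ and $I=n+2$ types. The last unit of time serves to check the terminal condition. The state is $X=(\tau,x,z)\in\mathbf R\times\mathbf R^{n+1}\times\mathbf R^I$, and
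$$\dot\tau=1,\qquad\dot x=\kappa(u,v),\qquad\dot z_i=\ell_i(\tau,x,u,v),\qquad g_i(X)=z_i. \tag{3.3}$$
Let $M$ bound $|\Psi|$ and $|\kappa|$. We attach to the types the vertices $\theta_1,\dots,\theta_I$ of a simplex in $\mathbf R^{n+1}$ that contains the centred ball of radius $M(T+2)+1$. Write $\Theta=\max_i|\theta_i|$ and $\bar p=\sum_ip_i\theta_i$. The map $p\mapsto\bar p$ is an affine bijection from $\Delta(I)$ onto this simplex.

**Definition 3.2.** The game (3.3) *simulates* (1.1) if
$$\operatorname{val}_{U\times V}\Big[\xi\cdot\kappa(u,v)+\sum_ip_i\ell_i(\tau,x,u,v)\Big]=\mathcal H(\tau,x+\bar p,\xi)$$
for a continuous function $\mathcal H$ with the following properties.

**(H1)** $\mathcal H(\tau,m,0)\ge0$, with equality only if $(\tau,m)\in\Sigma$.

**(H2)** If $K\to\infty$, $\xi_K\to\xi$ and $(\tau_K,m_K)\to(s,m)\in\Sigma_0$ with $s<T$, then
$$\liminf K\,\mathcal H(\tau_K,m_K,\xi_K/K)\ge F_0(s,m,\xi).$$

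**(H3)** There is $C_0>0$ such that two bounds hold for all $\tau\in[0,T+1]$. First, $\mathcal H(\tau,m,0)\le C_0$ when $|m|\le\Theta+M(T+1)$. Second, for $\iota\in\{0,1\}$, $(s,m)\in\Sigma_\iota$, $|o|\le1$ and $|\xi|\le e^{2C_0(T+1)}$,
$$\mathcal H(\tau,m+o,\xi)\le F_\iota(s,m,\xi)+C_0\,\epsilon\,(\epsilon+|\xi|),\qquad\epsilon=\big((\tau-s)^2+|o|^2\big)^{1/2}.$$

Note that $\mathcal H$ is always $M$-Lipschitz in $\xi$.

## 4. Construction of simulating games

In the first construction Player 1 announces a time $s$, a position $y$, a threshold $r$ and an action $a$. Player 2 announces a forecast $e$ of $\theta_i$ and an action $b$. Precisely, $U$ is the disjoint union of
$$U_0=[0,T]\times\mathbb S\times[0,1]\times A\quad\text{and}\quad U_1=[T,T+1]\times G\times A,$$
and $V=\operatorname{conv}\{\theta_i\}\times B$. We set
$$\kappa=\big(L^{a,b}\Phi(s,y),0\big)\text{ on }U_0,\qquad\kappa=0\text{ on }U_1,$$
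$$\ell_i=(\tau-s)^2+|x+\theta_i-\Psi(y,r)|^2-|\theta_i-e|^2. \tag{4.1}$$
A difference of squared errors of this kind appears in Hexner's game [12].

**Proposition 4.1.** *The game (4.1) simulates (1.1).*

**Proof.** The variance of $\theta_i$ cancels in
$$\sum_ip_i\ell_i=(\tau-s)^2+|x+\bar p-\Psi(y,r)|^2-|\bar p-e|^2. \tag{4.2}$$
Thus $e=\bar p$ is optimal, and
$$\mathcal H(\tau,m,\xi)=\min_{\mu\in\mathcal P(U)}\max_{b\in B}\int\big[(\tau-s)^2+|m-\Psi(y,r)|^2+\xi\cdot\kappa\big]\,d\mu .$$
For $\xi=0$ this is the squared distance to $\Sigma$, which gives (H1). Fixing $(s,y,r)$ and randomising only $a$ gives (H3), with no restriction on $\xi$.

For (H2), take a subsequence realising the lower limit, which we may assume finite, and minimisers $\mu_K$ converging to some $\mu$. The integral of the quadratic terms is $O(1/K)$. Hence $\mu$ is carried by the controls of $U_0$ that announce the time $s$ and the point $\Psi^{-1}(m)$. Dropping the quadratic terms, the lower limit is at least $\max_b\int\xi\cdot\kappa\,d\mu\ge F_0(s,m,\xi)$. $\Box$

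For the second construction, let $\mathcal C$ be the set of functions on a Euclidean space that are values of finite matrix games whose entries are affine functions of the point. Closure properties of this class are classical (see [15] and [17, Chapter VI]). We prove those we need.

**Lemma 4.1.** *The set $\mathcal C$ is a vector space. The value of a finite matrix with entries in $\mathcal C$ belongs to $\mathcal C$, so $\mathcal C$ is stable under $\max$ and $\min$. The restrictions of $\mathcal C$ to a compact set form an algebra containing the polynomials.*

**Proof.** Playing two games in parallel adds their values. Positive scaling is clear, and taking the negative transpose of the matrix changes the sign of the value. For a matrix with entries in $\mathcal C$, let the players choose a cell, observe it, and then play the game attached to it. The normal form of this two-step game has affine entries and the required value.

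Now work on a compact set. If $c\in\mathcal C$ is positive there, then $\operatorname{val}\operatorname{diag}(c,1)=1-1/(1+c)$. After rescaling, this shows that the reciprocal of any positive element belongs to the class. For $c>0$,
$$c^2+c=\Big(\frac1c-\frac1{c+1}\Big)^{-1}.$$
Adding constants, we obtain all squares, and hence all products. $\Box$

We say that (1.1) has *polynomial data* if $A,B$ are finite, $k$ and $\Gamma$ are polynomials in $(s,\omega(y))$ for each $(a,b)$, and $\gamma$ is a polynomial in $\omega(y)$ on $\mathbf R^d$. Coefficients independent of $(s,y)$ are a special case.

**Proposition 4.2.** *An equation with polynomial data is simulated by a game with finite control sets and*
$$\ell_i=c_0(u,v)+c_1(u,v)\,\tau+c_2(u,v)\cdot(x+\theta_i).$$

**Proof.** Write $m=(m_1,m_2,r)$ and
$$q(m_1,m_2)=\Big|m_2+\frac{\mathrm{Id}}{d+1}-m_1\otimes m_1\Big|^2. \tag{4.3}$$
Taking traces shows that $q=0$ implies $|m_1|=1$. So the zero set of $q$ is $\Phi(\mathbb S)$. Let $\tilde\gamma$ be a polynomial with $\gamma=\tilde\gamma\circ\omega$ on $\mathbf R^d$. The nonnegative, locally Lipschitz functions
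$$N_0=\max\{q,\,-r,\,r-1,\,-\tau,\,\tau-T\},$$
$$N_1=\max\big\{q,\,-r,\,r-1,\,T-\tau,\,\tau-T-1,\ \min(\tilde\gamma(m_1)-r,\,|m_1-\omega(\infty)|^2)\big\}$$
vanish exactly on $\Sigma_0$ and $\Sigma_1$, respectively. Also $L^{a,b}\Phi(s,y)=P^{a,b}(s,\omega(y))$ for some polynomials $P^{a,b}$. Put
$$\mathcal H^\flat(\tau,m,\xi)=\min\Big\{N_0^2+\operatorname{val}_{A\times B}\big[\xi'\cdot P^{a,b}(\tau,m_1)\big],\ N_1^2,\ 1\Big\}.$$
This function satisfies (H1). It satisfies (H2) because $N_1>0$ for $\tau<T$. By local Lipschitz continuity, it satisfies the second bound in (H3) for all $\xi$, with some $C_0\ge1$.

Choose $R$ so that all points $(\tau,m+o)$ in that bound satisfy $|(\tau,m+o)|_\infty<R$. By Lemma 4.1 there is $\mathcal H^\sharp\in\mathcal C$ equal to $\mathcal H^\flat$ on the compact set
$$\{|(\tau,m)|_\infty\le R+2,\ |\xi|\le e^{2C_0(T+1)}\}.$$
Let $c\ge1$ bound $|\mathcal H^\flat|$ on this set, and define
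$$\mathcal H=\min\Big\{1,\ \max\big\{\mathcal H^\sharp,\ c\,(|(\tau,m)|_\infty-R-1)\big\}\Big\}\in\mathcal C .$$
For $|\xi|\le e^{2C_0(T+1)}$ we have $\mathcal H=\mathcal H^\flat$ when $|(\tau,m)|_\infty\le R$, and $\mathcal H^\flat\le\mathcal H\le1$ for all $(\tau,m)$. Thus $\mathcal H$ satisfies (H1)–(H3), whatever $M$ and $\Theta$ are.

Finally write $\mathcal H=\operatorname{val}[c_0+c_1\tau+c_2\cdot m+\kappa\cdot\xi]$ with finite matrices. This defines $U,V$ and $\kappa$, after which we choose $M$ and the $\theta_i$. $\Box$

## 5. A strategy for the informed player

Fix a game that simulates (1.1). Since $z$ does not affect the dynamics,
$$W(t,\tau,x,z,p)=p\cdot z+W_0(t,\tau,x,p).$$
Lemma 2.1 and (H1) give $W_0\ge0$. Let $X^t=(t,0,0)$, and for a supersolution $w$ set
$$C_t(w)=\operatorname{conv}\{\Psi(y,r):y\in\mathbb S,\ w(t,y)\le r\le1\}.$$
We shall prove that the value vanishes on $C_t(w)$. Consider the compact set
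$$\mathcal E=\{(s,y,r):0\le s\le T,\ w(s,y)\le r\le1\}\cup\big([T,T+1]\times G\big)$$
and, for $t\in[0,T+1]$, the potential
$$D(t,m)=\min_{\chi\in\mathcal P(\mathcal E)}\Big\{\int(t-s)^2\,d\chi+\Big|m-\int\Psi\,d\chi\Big|^2\Big\}.$$
By Carathéodory's theorem there is a minimiser with at most $n+3$ atoms.

**Lemma 5.1.** *Let $\chi$ be such a minimiser, let $o=m-\int\Psi\,d\chi$, and let $(s,y,r)$ be an atom of $\chi$. Put $\iota=0$ if $s<T$ and $\iota=1$ otherwise. Then $(s,\Psi(y,r))\in\Sigma_\iota$ and*
$$t-s+F_\iota(s,\Psi(y,r),o)\le0 .$$

**Proof.** The first assertion follows from $w(T,\cdot)\ge\gamma$. Perturbing $\chi$ towards Dirac masses shows that every atom minimises $\frac12(t-s)^2-o\cdot\Psi(y,r)$ over $\mathcal E$.

Suppose that $s\ge T$ or $y=\infty$. Then $(s',y,r)\in\mathcal E$ for all $s'\in[s,T+1]$, so $s\ge t$. Moreover $F_\iota=0$, and the inequality follows.

Otherwise write $o=(o',o_0)$ and $\varphi(s,y)=o'\cdot\Phi(y)-\frac12(t-s)^2$. Minimising first over $r$, we see that $(s,y)$ minimises $o_0^-w-\varphi$ on $[0,T)\times\mathbf R^d$. If $o_0^->0$, apply Definition 3.1 to $\varphi/o_0^-$. If $o_0^-=0$, apply it to $\varphi$ and the constant supersolution. In both cases $\partial_s\varphi+\operatorname{val}L^{a,b}\varphi\le0$, which is the claim. $\Box$

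**Proposition 5.1.** *Let $w$ be a supersolution, $t\in[0,T]$ and $\bar p\in C_t(w)$. Then $W^\pi(t,X^t,p)\le C|\pi|$. In particular $W(t,X^t,p)=0$.*

**Proof.** Let $\lambda(s)=\frac12(e^{2C_0(T+1-s)}-1)$, so that $\lambda'=-C_0(1+2\lambda)$ and $\lambda(T+1)=0$. Player 1 draws private signals. In this proof $p_l$ denotes the law of $i$ given the signals and controls of the stages before $l$. Put $m_l=x_{t_l}+\bar p_l$ and $D_l=D(t_l,m_l)$. By assumption $D_0=0$.

*Step 1: the strategy.* If $D_l>1$, Player 1 draws no signal and uses a constant control drawn from a law optimal for $\mathcal H(t_l,m_l,0)$.

If $D_l\le1$, take a minimiser for $D(t_l,m_l)$, with atoms $(s_j,y_j,r_j)$, weights $\chi_j$ and offset $o$. Then $|o|\le1$. Write $\Psi_j=\Psi(y_j,r_j)$. The points $\Psi_j+o-x_{t_l}$ have norm at most $M(T+2)+1$. They are therefore of the form $\bar p^{\,j}$ with $p^j\in\Delta(I)$, and $\sum_j\chi_jp^j=p_l$.

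Type $i$ draws the signal $j$ with probability $\chi_jp^j_i/p_{l,i}$. He then uses a constant control drawn, independently of $i$, from a law optimal for
$$\mathcal H(t_l,\Psi_j+o,\xi),\qquad\xi=2\lambda(t_l)\,o .$$
By Bayes' rule, $j$ has conditional probability $\chi_j$ and $p_{l+1}=p^j$.

*Step 2: the estimate.* Fix a strategy of Player 2 and condition on his random variables. His control on stage $l$ is then determined by the past. Let $\mathrm{cost}_l$ be the cost of that stage. We claim that
$$E\big[\mathrm{cost}_l+\lambda(t_{l+1})(D_{l+1}\wedge1)\ \big|\ \text{past}\big]\le\lambda(t_l)(D_l\wedge1)+Ch_l^2, \tag{5.1}$$
where the past consists of the earlier signals and controls. If $D_l>1$, this follows from the first bound in (H3) and $\lambda'\le-C_0$.

Suppose that $D_l\le1$, and condition also on $j$. Put $\epsilon_j^2=(t_l-s_j)^2+|o|^2$ and $x'=x_{t_{l+1}}-x_{t_l}$. Since $m_{l+1}=\Psi_j+o+x'$, the Dirac mass at the $j$-th atom gives
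$$D_{l+1}\le\epsilon_j^2+2h_l(t_l-s_j)+2\,o\cdot x'+Ch_l^2 .$$
We have $|\xi|\le2\lambda(t_l)\min(\epsilon_j,1)$. The choice of the control, (H3) and Lemma 5.1 therefore give
$$\begin{aligned}E[\mathrm{cost}_l+\xi\cdot x']&\le h_l\,\mathcal H(t_l,\Psi_j+o,\xi)+Ch_l^2\\&\le h_l\big[-2\lambda(t_l)(t_l-s_j)+C_0(1+2\lambda(t_l))\,\epsilon_j^2\big]+Ch_l^2 .\end{aligned}$$
Combining the two estimates with the equation for $\lambda$, we get
$$E[\mathrm{cost}_l+\lambda(t_{l+1})D_{l+1}]\le\lambda(t_l)\,\epsilon_j^2+Ch_l^2 .$$
As $\sum_j\chi_j\epsilon_j^2=D_l$, this proves (5.1). Summing over $l$ yields $\mathcal J\le C|\pi|$. $\Box$

## 6. The zero set of the value

We now show that the zero set produces a supersolution. Let
$$Z=\{(t,x+\bar p):\ t\in[0,T+1],\ |x|\le M+\Theta,\ p\in\Delta(I),\ W_0(t,t,x,p)=0\}.$$
This set is compact. Its sections $Z_t$ are nonempty for $t\le T$, by Proposition 5.1 applied to the constant supersolution.

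**Lemma 6.1.** *Let $\xi\in\mathbf R^{n+1}$, and let $\vartheta\in C^1([0,T+1))$ tend to $-\infty$ at $T+1$. Then $\xi\cdot m+\vartheta(t)$ attains its maximum over $Z$ at a point $(t,m)\in\Sigma$ such that*
$$\vartheta'(t)\le M|\xi|,\qquad\text{and}\qquad\vartheta'(t)+F_0(t,m,\xi)\le0\ \text{ if }t<T .$$

**Proof.** Denote the maximum by $S$. Let $\rho\ge0$ be a $C^1$ function on $\{|x|<M+\Theta+1\}$ that vanishes for $|x|\le M+\Theta$ and tends to $+\infty$ at the boundary. For large $K$, minimise
$$KW(t,\tau,x,z,p)-\xi\cdot(x+\bar p)-\vartheta(t)+\rho(x)+K(\tau-t)^2+K^3|z|^2$$
over all the variables, subject to $|\tau-t|\le1$ and $|z|\le1$. Mark a minimiser with the index $K$, and put $m_K=x_K+\bar p_K$.

The minimum is at most $-S$. Moreover $W_0\ge0$ and $Kp\cdot z+K^3|z|^2\ge-1/(4K)$. It follows that $t_K$ and $x_K$ stay in compact subsets of the domains of $\vartheta$ and $\rho$, and that
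$$z_K\to0,\qquad\tau_K-t_K\to0,\qquad W_0(t_K,\tau_K,x_K,p_K)\to0 .$$
Along a subsequence, $(t_K,x_K,p_K)\to(t,x,p)$. With $m=x+\bar p$ we obtain
$$W_0(t,t,x,p)=0,\qquad\xi\cdot m+\vartheta(t)-\rho(x)\ge S. \tag{6.1}$$

For large $K$ the constraints on $\tau$ and $z$ are inactive. Apply Theorem 2.1 with $\hat p_i=\xi\cdot\theta_i/K$ and
$$K\varphi=\xi\cdot x+\vartheta(t)-\rho(x)-K(\tau-t)^2-K^3|z|^2 .$$
Minimality in $z$ gives $D_z\varphi=p_K$. The derivatives of $(\tau-t)^2$ cancel because $\dot\tau=1$. Thus (2.1) reads
$$\vartheta'(t_K)+K\,\mathcal H\Big(\tau_K,m_K,\frac{\xi-D\rho(x_K)}K\Big)\le0. \tag{6.2}$$
By the Lipschitz continuity of $\mathcal H$ in its last variable,
$$0\le K\,\mathcal H(\tau_K,m_K,0)\le M|\xi-D\rho(x_K)|-\vartheta'(t_K). \tag{6.3}$$
The right side is bounded, so $\mathcal H(t,m,0)=0$, and $(t,m)\in\Sigma$ by (H1). In particular $|x|\le M+\Theta$, so $\rho(x)=0$ and $D\rho(x)=0$. By (6.1), the point $(t,m)$ lies in $Z$ and is a maximiser. The first inequality of the lemma follows from (6.3), and the second from (6.2) and (H2). $\Box$

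For $t\in[0,T]$ and $y\in\mathbb S$, define
$$\underline w(t,y)=\min\{r\in[0,1]:(t,\Psi(y,r))\in Z\}.$$
By Proposition 5.1 this set is nonempty, $\underline w(t,\infty)=0$, and $\underline w\le w$ for every supersolution $w$. Since $Z$ is closed, $\underline w$ is lower semicontinuous.

**Proposition 6.1.** *The function $\underline w$ is a supersolution of (1.1), and $Z_t\subset C_t(\underline w)$ for all $t\in[0,T]$.*

**Proof.** *Step 1: the inclusion.* Fix $t_0\le T$ and $\xi$. Apply Lemma 6.1 with $\vartheta(t)=-c(t-t_0)^2/(T+1-t)$. We get $(t_c,m_c)\in Z\cap\Sigma$ with
$$\xi\cdot m_c+\vartheta(t_c)\ge\max_{m\in Z_{t_0}}\xi\cdot m .$$
As $c\to\infty$, this forces $t_c\to t_0$. Any limit point of $m_c$ has the form $\Psi(y,r)$ and lies in $Z_{t_0}$, hence in $C_{t_0}(\underline w)$. It maximises $\xi\cdot m$ over $Z_{t_0}$. Since $\xi$ is arbitrary, separation gives $Z_{t_0}\subset C_{t_0}(\underline w)$.

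*Step 2: the terminal condition.* Take
$$\vartheta(t)=(M|\xi|+1)(t-T)-\frac{c\,((t-T)^+)^2}{T+1-t}.$$
The point given by Lemma 6.1 satisfies $\vartheta'(t)\le M|\xi|$. Hence $t>T$ and $m\in\Psi(G)$. Since $\vartheta(T)=0$ and $\sup\vartheta\to0$ as $c\to\infty$,
$$\max_{m\in Z_T}\xi\cdot m\le\max_{m\in\Psi(G)}\xi\cdot m .$$
So $Z_T\subset\operatorname{conv}\Psi(G)$, and (3.2) gives $\underline w(T,\cdot)\ge\gamma$.

*Step 3: the viscosity inequality.* Let $\underline w-\varphi$ have a local minimum, equal to $0$, at $(s_0,y_0)\in[0,T)\times\mathbf R^d$. Extend $\varphi(s_0,\cdot)\circ\omega^{-1}$ to a $C^2$ function near $\omega(y_0)$ in $\mathbf R^{d+1}$, and let $P$ be its Taylor polynomial of order two at that point. For $\eta,c>0$ set
$$\psi=P\circ\omega-\eta\,\delta(y_0,\cdot)^2-c\,\delta(y_0,\cdot)^4,\qquad\vartheta(s)=\partial_s\varphi(s_0,y_0)(s-s_0)-\frac{c\,(s-s_0)^2}{T+1-s}.$$
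By Taylor's formula and Young's inequality, on some neighbourhood of $(s_0,y_0)$,
$$\varphi(s,y)\ge P(\omega(y))+\partial_s\varphi(s_0,y_0)(s-s_0)-\tfrac\eta2\,\delta(y_0,y)^2-C_\eta(s-s_0)^2 .$$
Take $c$ large. On this neighbourhood $\psi+\vartheta<\underline w$, except at $(s_0,y_0)$, where equality holds. Outside it $\psi+\vartheta<0$.

By (3.1), $\psi$ equals $\xi'\cdot\Phi$ up to a constant, for some $\xi'$. With $\xi=(\xi',-1)$, the only maximiser of $\xi\cdot m+\vartheta(s)$ over $Z\cap\Sigma$ is therefore $(s_0,\Psi(y_0,\underline w(s_0,y_0)))$. Lemma 6.1 yields
$$\partial_s\varphi(s_0,y_0)+\operatorname{val}_{A\times B}L^{a,b}\psi(s_0,y_0)\le0 .$$
The quartic term has vanishing first and second derivatives at $y_0$. Hence $L^{a,b}\psi=L^{a,b}\varphi+O(\eta)$ at $(s_0,y_0)$, uniformly in $c$. Letting $\eta\to0$ completes the proof. $\Box$

We can now state our main result.

**Theorem 6.1.** *Let $k$ and $\Gamma\ge0$ be bounded and continuous, and let $\gamma:\mathbf R^d\to[0,1]$ be lower semicontinuous. Then (1.1) has a least supersolution $\underline w$. For every simulating game and every $t\in[0,T]$,*
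$$W(t,X^t,p)=0\quad\Longleftrightarrow\quad\bar p\in C_t(\underline w).$$
*In particular, if $p(y,r)$ is the prior with mean $\Psi(y,r)$, then*
$$\underline w(t,y)=\min\big\{r\in[0,1]:\ W\big(t,X^t,p(y,r)\big)=0\big\}.$$
*This applies to the game (4.1), which has $\frac{(d+1)(d+4)}2+1$ types. If the data are polynomial, it also applies to a game with the same number of types, finite control sets, dynamics affine in the state, and linear payoffs.*

**Proof.** The function $\underline w$ lies below every supersolution, and it is one by Proposition 6.1. If $W(t,X^t,p)=0$, then $\bar p\in Z_t\subset C_t(\underline w)$. The converse is Proposition 5.1. The formula for $\underline w$ follows from (3.2). The last two assertions are Propositions 4.1 and 4.2. $\Box$

## 7. Optimal revelation

We next show that optimal play in the game (4.1) reproduces the underlying diffusion. The first point is that the finite-dimensional space $\mathcal Q$ determines the martingale problem.

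Let $\Lambda$ be an adapted random measure on $[0,T]\times A\times B$ whose first marginal is Lebesgue measure. For an adapted càdlàg process $Y$ in $\mathbb S$, write
$$\mathcal M^\varphi_t=\varphi(Y_t)-\int_{[0,t]\times A\times B}L^{a,b}\varphi(s,Y_s)\,\Lambda(ds,da,db).$$
In the next lemma, $L^{a,b}$ may be any second-order operator on $\mathbb S$ with continuous coefficients and no zeroth-order term.

**Lemma 7.1.** *If $\mathcal M^\varphi$ is a martingale for every $\varphi\in\mathcal Q$, then $Y$ is continuous and $\mathcal M^\varphi$ is a martingale for every $\varphi\in C^\infty(\mathbb S)$.*

**Proof.** Since $\mathcal Q$ is finite-dimensional, the martingale property after time $s$ also holds for elements of $\mathcal Q$ with bounded coefficients known at time $s$. Apply it to the two functions in (3.1), with $y=Y_s$. They satisfy $|L^{a,b}\delta(y,\cdot)^2|\le C$ and $|L^{a,b}\delta(y,\cdot)^4|\le C\delta(y,\cdot)^2$. We obtain successively
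$$E\,\delta(Y_s,Y_t)^2\le C(t-s),\qquad E\,\delta(Y_s,Y_t)^4\le C(t-s)^2 .$$
By Kolmogorov's criterion, the càdlàg process $Y$ is continuous.

Extend $\varphi$ smoothly to $\mathbf R^{d+1}$, and let $P_y\in\mathcal Q$ be its Taylor polynomial of order two at $\omega(y)$. Then
$$|\varphi-P_y|\le C\delta(y,\cdot)^3,\qquad|L^{a,b}(\varphi-P_y)|\le C\delta(y,\cdot).$$
With $y=Y_s$, it follows that the conditional expectation of $\mathcal M^\varphi_t-\mathcal M^\varphi_s$ at time $s$ has $L^1$ norm at most $C(t-s)^{3/2}$. Subdividing $[s,t]$ and letting the step tend to zero shows that it vanishes. $\Box$

We use the following consequence of the theorem of Meyer and Zheng [18]. Uniformly bounded martingales on a finite time interval have tight laws in $L^2(dt)$, and every limit has a càdlàg version which is a martingale. If other adapted processes converge jointly with them, the limit is a martingale for the joint filtration. Indeed, this property can be tested with time averages of the martingale and bounded continuous functionals of the past.

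**Theorem 7.1.** *Consider the game (4.1), started at time $0$ from $X^0$ and $p(y_0,r_0)$, where $y_0\in\mathbf R^d$ and $\underline w(0,y_0)\le r_0\le1$. Take any asymptotically optimal sequence for Player 1. Let Player 2 forecast $e=\bar p_l$ at stage $l$ and choose $b$ by an arbitrary strategy. Let $\Lambda^\pi$ be the occupation measure of $(s,a_s,b_s)$ on $[0,T]$.*

*Then the laws of $(p^\pi,x^\pi,\Lambda^\pi)$ are tight, for the $L^2$, uniform and weak topologies respectively. In every limit $(p,x,\Lambda)$,*
$$\bar p_t=(\mathcal M_t^\Phi,R_t),\qquad x_t+\bar p_t=\Psi(Y_t,R_t),\qquad t\in[0,T].$$
*Here $Y$ is a continuous process in $\mathbf R^d$ starting at $y_0$, the process $\mathcal M^\varphi$ is a martingale for all $\varphi\in C_c^\infty(\mathbf R^d)$, and $E\gamma(Y_T)\le r_0$.*

**Proof.** Put $m^\pi=x^\pi+\bar p^\pi$. Conditioning on $\mathcal F_{l+1}$ at stage $l$ and using (4.2), we get
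$$\mathcal J=E\int_0^{T+1}\big[(t-s_t)^2+|m^\pi_t-\Psi(y_t,r_t)|^2\big]dt-\sum_lh_lE|\bar p_{l+1}-\bar p_l|^2 .$$
The last sum is at most $\Theta^2|\pi|$, and the value is zero by Theorem 6.1. Therefore
$$E\int_0^{T+1}\big[(t-s_t)^2+|m^\pi_t-\Psi(y_t,r_t)|^2\big]dt\longrightarrow0. \tag{7.1}$$

The paths $x^\pi$ are uniformly Lipschitz, and $\Lambda^\pi$ ranges over a compact set. Together with the result recalled above, this gives tightness. In any limit, $p$ is a martingale with mean $p(y_0,r_0)$. By (7.1), $m=x+\bar p$ satisfies $(t,m_t)\in\Sigma$ for almost every $t$. Right continuity gives $m_t=\Psi(Y_t,R_t)$ for all $t\le T$, with $(Y_T,R_T)\in G$. By (3.2), $Y_0=y_0$.

Let $\tilde\kappa$ be a bounded continuous extension of the map $(s,\Psi(y,r),a,b)\mapsto(L^{a,b}\Phi(s,y),0)$. By (7.1), the time spent in $U_1$ before $T$ tends to zero in probability. So does
$$x^\pi_t-\int_{[0,t]\times A\times B}\tilde\kappa(s,m^\pi_s,a,b)\,d\Lambda^\pi,\qquad t\le T.$$
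The integral is continuous in $(m^\pi,\Lambda^\pi)$, because the first marginal of $\Lambda^\pi$ is fixed. Passing to the limit gives $\bar p_t=(\mathcal M^\Phi_t,R_t)$. Lemma 7.1 now applies, and $E\gamma(Y_T)\le ER_T=r_0$.

It remains to exclude the point $\infty$. Take $\varphi\in C_c^\infty(\mathbf R^d;[0,1])$ equal to $1$ near the origin. Then $|L^{a,b}[\varphi(\cdot/c)]|\le C/c$ for $c\ge1$. By optional stopping, for large $c$ the probability of reaching $\infty$ by time $T$ is at most $CT/c$. It is therefore zero. $\Box$

Taking singletons for $A,B$, and $\gamma=0$, $r_0=0$, we obtain the following.

**Corollary 7.1.** *Let $L$ be a diffusion operator on $\mathbf R^d$ with bounded continuous coefficients, whose martingale problem from $y_0$ has a unique solution $Y$. There is a deterministic game with $\frac{(d+1)(d+4)}2+1$ types in which every asymptotically optimal sequence, facing myopic replies, satisfies*
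$$\bar p^\pi\longrightarrow\Big(\Phi(Y_t)-\int_0^tL\Phi(s,Y_s)\,ds,\ 0\Big)_{t\le T}\quad\text{in law in }L^2(0,T).$$

If Player 1's strategy ignores the opponent's control, its revelation process does not depend on the reply. The conclusion then holds against every strategy of Player 2.

## 8. The case of linear dynamics

Linear dynamics and linear payoffs reduce to running costs $\ell_i(t,u,v)$ that do not depend on the state. This is the setting of [7], applied to relaxed controls. There an *optimal martingale* is a minimiser of
$$E\int_0^TH_0(t,p_t)\,dt \tag{8.1}$$
among càdlàg $\Delta(I)$-valued martingales with mean $p$. We consider these martingales on $[0,T)$.

Let $L$ be half the Laplace–Beltrami operator on $\mathbb S$. The coordinates of $\Phi$ are spherical harmonics of degrees one and two. Hence $L\Phi=-\Xi\Phi$, where $\Xi$ multiplies the first block by $d/2$ and the second by $d+1$.

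**Theorem 8.1.** *Let $d\ge1$, $T>0$ and $y_0\in\mathbb S$, and let $Y$ be Brownian motion on $\mathbb S$ started at $y_0$. There are a game on $[0,T]$ with $\frac{(d+1)(d+4)}2$ types, finite control sets, linear dynamics and linear payoffs, and a prior $p$, with the following properties.*

*(i) The value is zero. The optimal martingale is unique in law, and in suitable affine coordinates it is*
$$\bar p_t=e^{t\Xi}\Phi(Y_t).$$

*(ii) For every asymptotically optimal sequence, the revelation processes against myopic replies converge in law in $L^2(0,T)$ to this martingale.*

**Proof.** Choose a simplex in $\mathbf R^n$, with vertices $\theta_1,\dots,\theta_{n+1}$, containing $e^{t\Xi}\Phi(\mathbb S)$ for all $t\in[0,T]$. Take the prior with $\bar p=\Phi(y_0)$. By Lemma 4.1, the polynomial (4.3) can be written as
$$q(m)=\operatorname{val}_{U\times V}\big[c_0(u,v)+c(u,v)\cdot m\big]$$
on a centred ball containing the simplex, with $U,V$ finite. Consider the system started at zero,
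$$\dot z=c_0(u,v),\qquad\dot x=\Xi x+c(u,v),\qquad g_i(z,x)=z+\theta_i\cdot e^{-T\Xi}x .$$
The cost of type $i$ is $\int_0^T[c_0+c\cdot e^{-t\Xi}\theta_i]\,dt$. Thus
$$H_0(t,p)=q(e^{-t\Xi}\bar p)\ge0 .$$

The martingale $e^{t\Xi}\Phi(Y_t)$ makes (8.1) vanish. Conversely, suppose that (8.1) vanishes for a martingale with the given mean. By right continuity, $e^{-t\Xi}\bar p_t=\Phi(Y'_t)$ for a càdlàg process $Y'$ on $[0,T)$, and $Y'_0=y_0$ by (3.2). Integration by parts shows that $\Phi(Y'_t)-\int_0^tL\Phi(Y'_s)\,ds$ is a martingale. By Lemma 7.1, $Y'$ is Brownian motion on $\mathbb S$. This proves uniqueness.

Let $(p_t)$ be this martingale. Player 1 can generate it on the grid as follows. At stage $l\ge1$, type $i$ draws $Y_{t_l}$ from the Brownian transition kernel multiplied by the density $p_{t_l,i}/p_{t_{l-1},i}$. The law of $i$ given these signals is then $p_{t_l}$. At each stage he draws a constant control from a law optimal for $H_0(t_l,p_{t_l})=0$. This guarantees $\mathcal J\le C|\pi|$. With Lemma 2.1, the value is zero, which completes (i).

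For an asymptotically optimal sequence, Lemma 2.1 gives $E\int_0^TH_0(t,p^\pi_t)\,dt\to0$. The revelation processes are tight, and every limit is a martingale that makes (8.1) vanish. Uniqueness gives (ii). $\Box$

**Remark 8.1.** For $d=1$ there are five types. In complex coordinates the only optimal martingale is
$$\big(e^{t/2+\mathrm iB_t},\ e^{2t+2\mathrm iB_t}\big),$$
where $(B_t)$ is a real Brownian motion. It is continuous and nonconstant, so no optimal martingale is purely discontinuous. Isaacs' condition fails in this game: with finite control sets it would make $H_0(t,\cdot)$ piecewise affine, whereas $q$ has degree four.

**Remark 8.2.** Our games are built for their purpose, and we make no claim about generic games. Theorem 6.1 recovers the second-order solution from the zero set of the value, and does not identify it with the value itself. We do not know the least number of types for which Brownian revelation can be necessary.
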